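# Instrumental variables with unordered treatments: A short proof of the bias decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bias decomposition of Heinesen, Hvid, Kirkebøen, Leuven and Mogstad (2022), who characterized the IV estimand with unordered treatments when the irrelevance and next-best conditions fail. Their result writes the estimand as a complier effect plus nine bias terms. We subtract the complier effects from the outcome before solving the moment conditions. Compliers then vanish from the reduced form, the unknowns become the biases themselves, and the nine terms can be read off one line. The proof uses no additional assumption and no earlier identification result. We also derive their bounds on the shares of defiers, and show that the upper bounds can be tightened.

## 1 Introduction

When a treatment has several unordered values, a valid instrument for each is not enough to make instrumental variables (IV) coefficients averages of treatment effects. An offer of one field of study may draw students out of several other fields, and may even send some to a field that was not offered. If payoffs differ across students, each coefficient mixes the gains from all these moves.¹

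Kirkeboen et al. (2016) rule out the unwanted moves by an irrelevance condition and a next-best condition. Heinesen et al. (2022), henceforth HHKLM, determine what IV estimates without them. Their main result, Proposition 3, expresses the estimand as the local average treatment effect (LATE) for compliers plus nine terms, each a weight times a difference in payoffs between two groups.²

HHKLM start from the stratified moment conditions of Kirkeboen et al. (2016). They solve for each coefficient in terms of the other, substitute, and collect terms. They then add and subtract multiples of the complier LATE, change denominators, and rearrange the remainder into differences. Much of this work goes into separating the LATE from the bias after the equations have been solved. Matrix formulas for the estimand shorten the solving but leave that separation to be done. This applies to the weighted sum over response types in Bhuller and Sigstad (2024), and to the linear systems in Bengtsson and Engström (2026) and Nibbering et al. (2026).

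We make the separation first, for both fields at once. Measure the outcome in each field net of the complier LATE for that field. Compliers then gain nothing on average, so each reduced form has just two terms, one for each kind of defier. Cramer's rule gives the bias directly, already in the form of shares times payoff differences. The substitution, the adding and subtracting, and the regrouping of levels into differences all drop out.

The tools are standard. Subtracting the target from the outcome is the textbook way to compute the inconsistency of IV, and Angrist et al. (1996) express the bias from defiers as a weight times a difference in effects when treatment is binary. The decomposition and the taxonomy of groups are due to HHKLM. Our contribution is the shorter derivation and the four-term formula behind it.

In Section 2, we set out the model and the groups that the instruments move. In Section 3, we state the decomposition and its two special cases, all of which are proved in Appendix A. In Section 4, we turn to the other central result of HHKLM, the bounds on the shares of defiers.

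¹ See Imbens and Angrist (1994) for a binary treatment, and Behaghel et al. (2013) and Lee and Salanié (2026) for related work on instruments that target one of several treatments.

² Our references and comparisons are to the September 2022 arXiv version of HHKLM, not the 2026 journal version. Propositions 1–4 below carry the same numbers as theirs.

## 2 IV with three unordered treatments

### *2.1 Model and assumptions*

An individual is assigned an instrument value $Z\in\{0,1,2\}$, chooses a field $d\in\{0,1,2\}$ and obtains an outcome $y$. Let $d^k$ be her potential choice under $Z=k$, and $y^{j,k}$ her potential outcome in field $j$ under $Z=k$. Thus $d=d^Z$ and $y=y^{d,Z}$. Potential outcomes have finite means. Write $d_j=1\{d=j\}$ and $z_k=1\{Z=k\}$, and let $\mathbf d=(d_0,d_1,d_2)^\top$ and $\mathbf z=(z_0,z_1,z_2)^\top$.

**Assumption 1** (IV assumptions). For all $j,k\in\{0,1,2\}$:

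- (a) **Exclusion:** $y^{j,k}=y^j$.
- (b) **Independence:** $(y^j,d^k)$ is independent of $Z$.
- (c) **Rank:** $\mathbb E[\mathbf z\mathbf d^\top]$ is nonsingular.
- (d) **Monotonicity:** if $d^k=j$, then $d^j=j$.

The IV estimands are the coefficients in

$$
y=\beta_0^{IV}+\beta_1^{IV}d_1+\beta_2^{IV}d_2+\varepsilon \tag{1}
$$

for which $\mathbb E[\varepsilon]=\mathbb E[\varepsilon z_1]=\mathbb E[\varepsilon z_2]=0$. By the rank condition, they exist and are unique, and each value of $Z$ has positive probability. Since $z_0+z_1+z_2=1$, the moment conditions say that $\mathbb E[\varepsilon\mid Z=k]=0$ for every $k$.

### *2.2 Principal strata*

Fix $k\in\{1,2\}$ and let $k'=3-k$. When $Z$ changes from $0$ to $k$, monotonicity implies that nobody leaves field $k$ and nobody enters field $0$. This leaves the three moves in Table 1.

**Table 1.** Groups moved by instrument $k$

| Group | $d^0$ | $d^k$ | Share |
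|---|:-:|:-:|:-:|
| Compliers, $C_k$ | $0$ | $k$ | $c_k$ |
| Irrelevance defiers, $ID_k$ | $0$ | $k'$ | $i_k$ |
| Next-best defiers, $ND_k$ | $k'$ | $k$ | $n_k$ |

The first-stage regressions $d_j=\alpha_j^0+\alpha_j^1z_1+\alpha_j^2z_2+\nu_j$ are saturated. By independence, $\alpha_j^0=P(d^0=j)$, and $\alpha_j^k=P(d^k=j)-P(d^0=j)$ is the net flow into field $j$. Hence

$$
\alpha_k^k=c_k+n_k,\qquad \alpha_{k'}^k=i_k-n_k. \tag{2}
$$

### *2.3 Auxiliary assumptions*

Each condition of Kirkeboen et al. (2016) removes one kind of defier.

**Assumption 2** (Auxiliary assumptions).

- (a) **Irrelevance:** if changing $Z$ from $0$ to $k$ does not alter whether an individual chooses field $k$, it does not alter her choice. In particular, $i_1=i_2=0$.
- (b) **Next-best:** $d^0=0$ in the population under study. In particular, $n_1=n_2=0$.

## 3 The IV estimand when the auxiliary assumptions fail

For a group $G$, let $\mu_j(G)=\mathbb E[y^j-y^0\mid G]$, with $\mu_0(G)=0$. If $P(G)=0$, then $\mu_1(G)$ and $\mu_2(G)$ may be given any finite values. The complier LATEs are $A_1=\mu_1(C_1)$ and $A_2=\mu_2(C_2)$, and we set $A_0=0$. The nine payoff differences of HHKLM are

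$$
\begin{aligned}
\Delta_1=\Delta_7&=\mu_1(C_1)-\mu_1(ID_2), & \Delta_2&=\mu_2(C_2)-\mu_2(ID_1),\\
\Delta_3&=\mu_1(ND_1)-\mu_1(C_1), & \Delta_4&=\mu_2(ND_1)-\mu_2(C_2),\\
\Delta_5&=\mu_1(ND_1)-\mu_1(ND_2), & \Delta_6&=\mu_2(ND_1)-\mu_2(ND_2),\\
\Delta_8&=\mu_1(ND_2)-\mu_1(C_1), & \Delta_9&=\mu_2(ND_2)-\mu_2(ID_1).
\end{aligned}
$$

We state the results for $\beta_1^{IV}$. Exchanging the labels 1 and 2 gives those for $\beta_2^{IV}$.

### *3.1 Under next-best alone*

**Proposition 1** (HHKLM). *Under Assumptions 1 and 2(b),*

$$
\beta_1^{IV}=A_1+\frac{i_1i_2\,\Delta_1-i_1c_2\,\Delta_2}{c_1c_2-i_1i_2}.
$$

*Proof.* See Appendix A.2. ∎

### *3.2 Under irrelevance alone*

**Proposition 2** (HHKLM). *Under Assumptions 1 and 2(a),*

$$
\beta_1^{IV}=A_1+\frac{n_1c_2(\Delta_3-\Delta_4)+n_1n_2(\Delta_5-\Delta_6)}{c_1c_2+c_1n_2+n_1c_2}.
$$

*Proof.* See Appendix A.2. ∎

### *3.3 Under neither condition*

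The main result allows both kinds of defiers.

**Proposition 3** (HHKLM). *Under Assumption 1, the number*

$$
\bar W=c_1c_2+c_1n_2+n_1c_2+n_1i_2+i_1n_2-i_1i_2
$$

*is nonzero, and*

$$
\begin{aligned}
\beta_1^{IV}=A_1+\frac1{\bar W}\Big[\,&i_1i_2\,\Delta_1-i_1c_2\,\Delta_2+n_1c_2(\Delta_3-\Delta_4)\\
&+n_1n_2(\Delta_5-\Delta_6)-n_1i_2\,\Delta_7+i_1n_2(\Delta_8-\Delta_9)\Big].
\end{aligned} \tag{3}
$$

*In general, $\beta_1^{IV}$ is not a positively weighted average of treatment effects for compliers. This remains so if either part of Assumption 2 is imposed alone.*

*Proof.* See Appendix A. ∎

The proof works with one number for each group. If $G$ moves from field $l$ to field $j$, define its *excess gain* as

$$
e(G)=\big[\mu_j(G)-A_j\big]-\big[\mu_l(G)-A_l\big]. \tag{4}
$$

This is the group's average gain from its move, less the gain that the complier LATEs would predict. By construction, $e(C_1)=e(C_2)=0$. We obtain (3) by multiplying out

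$$
\begin{aligned}
\bar W(\beta_1^{IV}-A_1)={}&(c_2+n_2)\big[n_1e(ND_1)+i_1e(ID_1)\big]\\
&+(n_1-i_1)\big[n_2e(ND_2)+i_2e(ID_2)\big].
\end{aligned} \tag{5}
$$

The nine payoff differences therefore matter only through four excess gains. By (2), the defiers of instrument 2 contribute nothing to (5) when the cross coefficient $\alpha_2^1$ is zero.

## 4 Testable implications

The shares of defiers are not observed, but (2) restricts them.

**Proposition 4** (HHKLM). *Under Assumption 1, for $k=1,2$,*

$$
\begin{aligned}
\max\{0,-\alpha_{k'}^k\}&\le n_k\le\min\{\alpha_k^k,\alpha_{k'}^0\},\\
\max\{0,\alpha_{k'}^k\}&\le i_k\le\alpha_{k'}^k+\min\{\alpha_k^k,\alpha_{k'}^0\}.
\end{aligned}
$$

*Proof.* See Appendix B.1. ∎

HHKLM write the last bound as a maximum with zero, which is equivalent because $i_k\ge0$. A positive cross coefficient refutes irrelevance, and a negative one refutes next-best.

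In their introduction, HHKLM describe these bounds as sharp. The bounds use one instrument at a time, however, whereas monotonicity links the two: an irrelevance defier of one instrument is a complier of the other. This link is the only missing restriction.

**Proposition 5.** *Fix the first-stage coefficients of a population that satisfies Assumption 1. A pair $(n_1,n_2)$ is compatible with these coefficients and Assumption 1 if and only if*

$$
\max\{0,-\alpha_{k'}^k\}\le n_k\le\alpha_{k'}^0\quad(k=1,2),\qquad
n_1+n_2\le\min\{\alpha_1^1-\alpha_1^2,\ \alpha_2^2-\alpha_2^1\}. \tag{6}
$$

*Proof.* See Appendix B.2. ∎

Lowering $n_1$ and $n_2$ to their lower bounds preserves (6), so the lower bounds in Proposition 4 are sharp given the first stage. The upper bounds need not be. Give the types $(d^0,d^1,d^2)=(0,1,2)$, $(0,1,0)$ and $(2,2,2)$ the shares $0.1$, $0.4$ and $0.5$. Proposition 4 then gives $n_1\le0.5$, while (6) gives $n_1\le0.1$.

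Proposition 5 uses only data on choices. The closest work is Bai et al. (2026), who also prove sharpness by constructing a distribution of types. Their class of models includes this one, and their sharp lower bounds on substitution patterns use outcomes as well.

## 5 Conclusion

The bias characterized by HHKLM is itself an IV estimand, for an outcome from which the complier LATEs have been subtracted. Only defiers enter its reduced form, and the decomposition follows from one application of Cramer's rule.

The centering step does not depend on the number of fields or on monotonicity. With fields and instrument values $0,\dots,K$, Step 1 of Appendix A.1 gives

$$
\sum_{j=1}^K\alpha_j^k(\beta_j^{IV}-A_j)=\sum_G P(G)\,e(G),\qquad k=1,\dots,K,
$$

where $G$ runs over the groups $\{d^0=l,\ d^k=j\}$ with $l\ne j$, other than the compliers.

## References

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*, 91(434):444–455.

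Bai, Y., Huang, S., and Tabord-Meehan, M. (2026). Sharp testable implications of encouragement designs. arXiv:2411.09808, version of October 2026.

Behaghel, L., Crépon, B., and Gurgand, M. (2013). Robustness of the encouragement design in a two-treatment randomized control trial. IZA Discussion Paper 7447.

Bengtsson, N. and Engström, P. (2026). The cascade identity: 2SLS as a policy parameter in capacity-constrained settings. arXiv:2603.21917.

Bhuller, M. and Sigstad, H. (2024). 2SLS with multiple treatments. *Journal of Econometrics*, 242(1):105785.

Heinesen, E., Hvid, C., Kirkebøen, L., Leuven, E., and Mogstad, M. (2022). Instrumental variables with unordered treatments: Theory and evidence from returns to fields of study. arXiv:2209.00417. Published in *Journal of Labor Economics*, 44(3):823–854, 2026.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62(2):467–475.

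Kirkeboen, L. J., Leuven, E., and Mogstad, M. (2016). Field of study, earnings, and self-selection. *Quarterly Journal of Economics*, 131(3):1057–1111.

Lee, S. and Salanié, B. (2026). Treatment effects with targeting instruments. arXiv:2007.10432, version of May 2026.

Nibbering, D., Oosterveen, M., and Silva, P. L. (2026). Instrumental variables with treatment clusters. arXiv:2611.13313.

# Appendix

## A Proof of the bias decomposition

### *A.1 The general formula*

**Step 1: Center the outcome.** Let $b_j=\beta_j^{IV}-A_j$ be the bias of coefficient $j=1,2$. Subtracting $A_d=A_1d_1+A_2d_2$ from (1) gives

$$
\beta_0^{IV}+b_1d_1+b_2d_2+\varepsilon=y-A_d .
$$

Take the mean given $Z=k$ minus the mean given $Z=0$. The left side gives $\alpha_1^kb_1+\alpha_2^kb_2$. On the right, exclusion and independence give

$$
\mathbb E[y-A_d\mid Z=k]=\sum_{j=0}^2\mathbb E\big[(y^j-A_j)\,1\{d^k=j\}\big].
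$$

In the difference, individuals with $d^k=d^0$ cancel. Each group $G$ in Table 1 contributes $P(G)e(G)$ by (4), and this is zero for compliers. Using (2), we obtain

$$
\begin{pmatrix}c_1+n_1&i_1-n_1\\ i_2-n_2&c_2+n_2\end{pmatrix}
\begin{pmatrix}b_1\\ b_2\end{pmatrix}
=\begin{pmatrix}n_1e(ND_1)+i_1e(ID_1)\\ n_2e(ND_2)+i_2e(ID_2)\end{pmatrix}.
$$

**Step 2: Solve.** The determinant is $(c_1+n_1)(c_2+n_2)-(i_1-n_1)(i_2-n_2)=\bar W$. If the matrix had a null vector $(v_1,v_2)\neq0$, then $\mathbb E[v_1d_1+v_2d_2\mid Z]$ would equal a constant $v_0$. The nonzero vector $(-v_0,\,v_1-v_0,\,v_2-v_0)^\top$ would then be a null vector of $\mathbb E[\mathbf z\mathbf d^\top]$, contrary to the rank condition. So $\bar W\ne0$, and Cramer's rule gives (5):

$$
\bar Wb_1=(c_2+n_2)\big[n_1e(ND_1)+i_1e(ID_1)\big]+(n_1-i_1)\big[n_2e(ND_2)+i_2e(ID_2)\big].
$$

**Step 3: Read off the terms.** Six products of shares appear on the right. Their coefficients are as follows.

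| Product | Coefficient | Written out by (4) | Equals |
|---|---|---|---|
| $i_1i_2$ | $-e(ID_2)$ | $A_1-\mu_1(ID_2)$ | $\Delta_1$ |
| $i_1c_2$ | $e(ID_1)$ | $\mu_2(ID_1)-A_2$ | $-\Delta_2$ |
| $n_1c_2$ | $e(ND_1)$ | $\mu_1(ND_1)-A_1-\mu_2(ND_1)+A_2$ | $\Delta_3-\Delta_4$ |
| $n_1n_2$ | $e(ND_1)+e(ND_2)$ | $\mu_1(ND_1)-\mu_1(ND_2)-\mu_2(ND_1)+\mu_2(ND_2)$ | $\Delta_5-\Delta_6$ |
| $n_1i_2$ | $e(ID_2)$ | $\mu_1(ID_2)-A_1$ | $-\Delta_7$ |
| $i_1n_2$ | $e(ID_1)-e(ND_2)$ | $\mu_1(ND_2)-A_1-\mu_2(ND_2)+\mu_2(ID_1)$ | $\Delta_8-\Delta_9$ |

This is (3). ∎

### *A.2 The special cases*

Setting $n_1=n_2=0$ in (3) gives Proposition 1. Setting $i_1=i_2=0$ gives Proposition 2. ∎

### *A.3 Failure of the causal interpretation*

Let $Z$ be uniform and independent of all potential choices and outcomes. Let $y^0=0$ and $y^1=1$ for everyone, and let the first half of the population have type $(d^0,d^1,d^2)=(0,1,2)$.

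*Next-best holds.* Give the second half type $(0,2,2)$. Let $y^2=5$ in the first half and $y^2=1$ in the second. The moment conditions for $Z=0,1,2$ are

$$
\beta_0=0,\qquad \beta_0+\tfrac12(\beta_1+\beta_2)=1,\qquad \beta_0+\beta_2=3 .
$$

*Irrelevance holds.* Give the second half type $(2,1,2)$. Let $y^2=1$ in the first half and $y^2=5$ in the second. The moment conditions are

$$
\beta_0+\tfrac12\beta_2=\tfrac52,\qquad \beta_0+\beta_1=1,\qquad \beta_0+\beta_2=3 .
$$

All three types satisfy monotonicity and both systems are nonsingular, so Assumption 1 holds. In both populations $\beta_1^{IV}=-1$, although $y^1-y^0$ and $y^2-y^0$ are positive for everyone. This proves the last two sentences of Proposition 3. ∎

## B Proof of the testable implications

### *B.1 Bounds on the defier shares*

By (2), $i_k\ge0$ gives $n_k\ge-\alpha_{k'}^k$, and $c_k\ge0$ gives $n_k\le\alpha_k^k$. Since $ND_k\subseteq\{d^0=k'\}$, we also have $0\le n_k\le\alpha_{k'}^0$. Adding $\alpha_{k'}^k$ to these bounds gives the bounds on $i_k$, which proves Proposition 4. ∎

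### *B.2 The set of compatible shares*

*Necessity.* The bounds on each $n_k$ in (6) were shown in B.1. A member of $ID_{k'}$ has $d^0=0$ and $d^{k'}=k$, so monotonicity gives $d^k=k$. Thus $ID_{k'}\subseteq C_k$. By (2),

$$
0\le c_k-i_{k'}=\alpha_k^k-\alpha_k^{k'}-n_1-n_2\qquad(k=1,2),
$$

which is the last inequality in (6).

*Sufficiency.* Given a pair satisfying (6), define $c_k=\alpha_k^k-n_k$ and $i_k=\alpha_{k'}^k+n_k$. Then $i_k\ge0$ and $c_k-i_{k'}\ge0$. Assign the following nonnegative masses.

| Type | $(2,1,2)$ | $(2,2,2)$ | $(1,1,2)$ | $(1,1,1)$ | $(0,2,2)$ | $(0,1,1)$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Mass | $n_1$ | $\alpha_2^0-n_1$ | $n_2$ | $\alpha_1^0-n_2$ | $i_1$ | $i_2$ |

The remaining mass is $r=1-\alpha_1^0-\alpha_2^0-i_1-i_2$. For $k=1,2$,

$$
r-(c_k-i_{k'})=1-\alpha_1^0-\alpha_2^0-\alpha_1^k-\alpha_2^k=P(d=0\mid Z=k)\ge0,
$$

so $0\le c_k-i_{k'}\le r$. Give all of the remaining mass $d^0=0$. For each $k$, give a portion of size $c_k-i_{k'}$ the choice $d^k=k$, and give the rest $d^k=0$.

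Every type used satisfies monotonicity. The groups in Table 1 have shares $c_k$, $i_k$ and $n_k$, and $P(d^0=j)=\alpha_j^0$ for $j=1,2$. Set all potential outcomes to zero and draw $Z$ independently with its original distribution. By (2), the first stage is unchanged, and hence so is $\mathbb E[\mathbf z\mathbf d^\top]$. Assumption 1 therefore holds, which proves Proposition 5. ∎
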